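\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}

\newcommand{\MN}{M^{(N)}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\BV}{\mathrm{BV}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Refined Mean Field Approximation of Chaotic Models]{A Refined Mean Field Approximation of Chaotic Two-State Synchronous Population Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mean field approximation of a synchronous population of $N$ objects is an iterated map. When this map has a globally attracting, exponentially stable fixed point, the steady-state error is $V/N+o(1/N)$, and adding $V/N$ gives the refined mean field approximation. Two local states are enough, however, for the map to be chaotic.

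We treat two-state models with smooth positive transition probabilities whose map is $S$-unimodal and Collet--Eckmann, with a critical orbit that is infinite and at most polynomially recurrent. We prove that the stationary distribution is at distance $N^{-1/4}$ from the invariant density of the map, up to a factor $\log N$. We give an explicit correction that reduces the error to $N^{-1/2}$, up to logarithms. If the critical orbit is also typical, the coefficient of $N^{-1/4}$ oscillates forever, for every Lipschitz indicator whose mean differs from its average on some periodic orbit of the attractor. It follows that for almost every quadratic mean field map, the error on the mean occupancy is either $O(1/N)$ or has exponent exactly $1/4$.
\end{abstract}

\maketitle

\section{Introduction}

In a synchronous population model, $N$ objects change state at every tick of a common clock, with probabilities that depend on the fraction of objects in each state. For large $N$ and a fixed horizon, these fractions follow the orbit of a deterministic map \cite{LMM}. This map is the mean field approximation of the model.

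Gast, Latella and Massink \cite{GLM} computed the error of this approximation. If all orbits converge to an exponentially stable fixed point, the steady-state error on a smooth performance indicator is $V/N+o(1/N)$, for a constant $V$ obtained from a Lyapunov equation. They also examined a two-state model whose map is $x\mapsto 1-\alpha x^2$. At $\alpha=3/4$ exponential stability fails, and they observed numerically an error of order $N^{-1/2}$. They asked whether such corrections can be obtained systematically.

That parameter is the first period doubling of the quadratic family. Further along the family, a set of parameters of positive measure is chaotic \cite{Jak}. The steady state predicted by mean field is then an invariant density, and the variance recursion behind $V$ diverges exponentially. With two states this can only happen in the synchronous setting, since a scalar differential equation is never chaotic. In this paper we find the accuracy of mean field in this regime, and the term that takes the place of $V/N$.

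\paragraph*{Contributions}
We consider two-state models whose map $f$ satisfies the standard chaoticity conditions (A1)--(A2) of Section~\ref{ssec:chaos}. Let $\mu$ be the absolutely continuous invariant law of $f$, and let $\MN$ be the stationary fraction of objects in the first state. We prove that for every Lipschitz function $h$,
\begin{equation}\label{eq:main}
\E[h(\MN)]=\mu(h)+\frac{V_N(h)}{N^{1/4}}+O\Big(\frac{(\log N)^A}{N^{1/2}}\Big).
\end{equation}
Here $A$ is a constant and $V_N(h)=O(\log N)$ is explicit. It involves only deterministic orbits started near the critical value of $f$, and the transition probabilities enter it only through $f$ and one scalar. We obtain \eqref{eq:main} from an expansion of the whole stationary distribution in $L^1$ (Theorem~\ref{th:main}).

Our second result assumes in addition that the critical orbit is typical. If the average of $h$ on some periodic orbit of the attractor differs from $\mu(h)$, then $V_N(h)$ has no limit (Theorem~\ref{th:osc}). Hence the exponent $1/4$ is exact, and no law of the form $V/N^{\gamma}$ describes the error. The periodic orbits give explicit lower bounds on the size of the oscillations.

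These assumptions hold for almost every quadratic map without an attracting cycle. For almost every quadratic mean field map, the error on the mean occupancy is therefore either $O(1/N)$ or of exponent exactly $1/4$, and both cases have positive measure (Theorem~\ref{th:ae}).

\paragraph*{Related work}
Steady-state error bounds for mean field models were obtained by Stein's method in \cite{Ying,Gast}, and the $1/N$ correction in \cite{GVH,GLM}. These results need an attracting fixed point. Population chains with a logistic limit were studied non-rigorously in \cite{CFM}, through a Gaussian approximation with noise of size $\eps=N^{-1/2}$.

For chaotic unimodal maps, convergence of the stationary law as $\eps\to0$ is known as stochastic stability. It was proved under progressively weaker assumptions in \cite{KK,BY,BV,Shen}. These papers do not identify the order of the error or its leading term. Expansions in the noise are known for uniformly expanding or hyperbolic maps \cite{GL,GM}, where the error is of order $\eps^2$, and rates were explored numerically in \cite{Lin}.

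The closest result that we know is due to Baladi, Benedicks and Schnellmann \cite{BBS}. It concerns a deterministic change of parameter. They show that $\mu$ is $1/2$-H\"older, up to logarithms, along a set of good parameters. They also give a matching lower bound, for a suitable indicator, at maps with a finite critical orbit. Our exponent has the same origin as theirs, namely the square-root singularities of the invariant density described in \cite{Ruelle,BS}. To our knowledge the sharp rate under noise, the correction term and the oscillation theorem are new. The proofs use the binding argument of \cite{BC} (see also \cite[Lemma~2.3]{Shen}), the decomposition into monotone branches underlying \cite{KN}, and hyperbolic times \cite{Alves}. The functional $\cH$ of Section~\ref{ssec:proof2} is a Birkhoff sum viewed as a distribution, as in \cite{GS}.

\paragraph*{Outline}
Section~\ref{sec:prelim} describes the model and the facts that we borrow from one-dimensional dynamics. Section~\ref{sec:main} states and proves the two main theorems. Section~\ref{sec:quad} applies them to quadratic models, and Section~\ref{sec:concl} concludes.

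\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We write $|B|$ for the Lebesgue measure of $B$ and $B(x,r)=(x-r,x+r)$. The $L^1$ norm of a function, or the total variation norm of a measure, is $\|g\|$. The variation on $\R$ of a function extended by zero is $\|g\|_{\BV}$. The image of the measure $g(x)\,dx$ under a map $\Psi$ is $\Psi_*g$. The letter $C$ denotes constants that do not depend on $N$ and may change from line to line.

Let $\varphi_\tau$ be the centred Gaussian density with standard deviation $\tau$, and let
\[
\Theta(u)=u^{-1/2}\ind_{u>0},\qquad \psi_\tau=\varphi_\tau*\Theta-\Theta,\qquad \psi=\psi_1 .
\]
Then $\psi_\tau(u)=\tau^{-1/2}\psi(u/\tau)$ and $\int\psi=0$. A Taylor expansion for large $u$ gives
\begin{gather}
|\psi(u)|+|u\psi'(u)|+|u^2\psi''(u)|\le C\min(|u|^{-1/2},|u|^{-5/2}),\label{eq:psi}\\
|(\varphi_\tau*\Theta)'(u)|\le C(\tau+|u|)^{-3/2},\qquad
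|\partial_\tau\psi_\tau(u)|\le C\tau(\tau+|u|)^{-5/2}.\label{eq:psi2}
\end{gather}

\subsection{Synchronous Mean Field Model}
We use the model of \cite{LMM,GLM} with two local states. Let $\MN(t)$ be the fraction of the $N$ objects that are in state $1$ at time $t$. Given $\MN(t)=x$, the objects move independently, and an object in state $i$ goes to state $1$ with probability $K_i(x)$. Throughout the paper, $K_1$ and $K_2$ are $C^3$ functions from $[0,1]$ to $(0,1)$. The conditional mean and variance of $\MN(t+1)$ are $f(x)$ and $\Gamma(x)/N$, where
\begin{align*}
f(x)&=xK_1(x)+(1-x)K_2(x),\\
\Gamma(x)&=xK_1(x)(1-K_1(x))+(1-x)K_2(x)(1-K_2(x)).
\end{align*}
We call $f$ the \emph{mean field map} and set $\sigma=\sqrt\Gamma\in(0,1/2]$. The operator $Lg=f_*g$ gives the mean field evolution of a density. A function on $\R$ is always restricted to $[0,1]$ before a power of $L$, or a Markov operator, is applied to it.

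The chain has a unique stationary law, and $\MN$ denotes a variable with this law. The \emph{histogram} of a law on $\{0,1/N,\dots,1\}$ is the density obtained by spreading each atom uniformly over the points of $[0,1]$ nearest to it. We write $\pi_N$ for the histogram of the stationary law.

\subsection{Chaotic Mean Field Maps}\label{ssec:chaos}
A map is \emph{$S$-unimodal} if it is a $C^3$ self-map of a compact interval that sends the boundary into the boundary, has a single critical point $c$, with $f''(c)<0$, and has negative Schwarzian derivative. We write $c_k=f^k(c)$ and $D_k=|Df^{k-1}(c_1)|$. We make the following assumptions.
\begin{itemize}
\item[(A1)] $f$ is the restriction to $[0,1]$ of an $S$-unimodal map with $c\in(0,1)$, all of whose periodic orbits are repelling.
\item[(A2)] The orbit of $c$ is infinite, and there are $\lambda_0,\beta>0$ such that for all $k\ge1$,
\[
D_k\ge e^{\lambda_0k}/C\qquad\text{and}\qquad |c_k-c|\ge k^{-\beta}/C .
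\]
\end{itemize}
The two inequalities are the Collet--Eckmann condition and polynomial recurrence. Under (A1)--(A2), the following facts hold for some $\theta\in(0,1)$ and $r_0>0$.
\begin{itemize}
\item[(F1)] \cite[Chapters II--III]{MS} There are disjoint compact intervals $\Lambda_i$, $i\in\mathbb Z/p\mathbb Z$, with $f(\Lambda_i)=\Lambda_{i+1}$ and $c$ interior to $\Lambda_0$. For each $r>0$ there is $m(r)$ such that, if $J$ is an interval with $|J|\ge r$ and $t\ge m(r)$, then $f^t(J)$ contains one of the $\Lambda_i$. We call $\Lambda=\bigcup_i\Lambda_i\subset(0,1)$ the \emph{attractor}.
\item[(F2)] \cite{NvS} $|f^{-t}(B)|\le C|B|^{1/2}$ for all $t\ge0$ and all measurable $B$.
\item[(F3)] \cite{NS,RL} If $J$ is an interval and $|f^t(J)|\le r_0$, then $|J|\le C\theta^t$. Taking a geometric mean with (F2) and increasing $\theta$, we get $|J|\le C\theta^t|f^t(J)|^{1/4}$.
\item[(F4)] \cite{Kel,KN} There is a unique absolutely continuous invariant law $\mu$. Its density $\rho$ vanishes outside $\Lambda$ and is at least $1/C$ on $\Lambda$. There are disjoint open intervals $U_i\supset\Lambda_i$ such that every $g$ supported in $U_i$ satisfies
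\[
\Big\|L^tg-\Big(p\int g\Big)\rho\ind_{\Lambda_{i+t}}\Big\|\le C\theta^t\|g\|_{\BV}.
\]
\end{itemize}
Facts (F3) and (F4) are often stated for $p=1$. In general one applies them to the last renormalisation of $f$. Since the critical orbit is infinite, a fixed iterate maps a neighbourhood of $\Lambda$ into $\Lambda$. Outside this neighbourhood $f$ is uniformly expanding, by Ma\~n\'e's theorem \cite[Chapter III]{MS}.

We also use the Koebe inequality. Suppose that $f^t$ is monotone on an interval $\omega$, and let $Y=f^t(\omega)$ and $w=L^t\ind_\omega$. The Schwarzian condition makes $w^{-1/2}$ concave on $Y$, so that
\begin{equation}\label{eq:koebe}
|w'(y)|\le 2w(y)/\dist(y,\partial Y).
\end{equation}

For Theorem~\ref{th:osc} we also need the critical orbit to be \emph{typical}:
\begin{itemize}
\item[(A3)] $\frac1n\sum_{k=1}^n\delta_{c_k}\to\mu$ weakly, and $\frac1n\log D_n\to\int\log|f'|\,d\mu$.
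\end{itemize}

\section{Refined Approximation Theorems}\label{sec:main}

\subsection{First Main Result: Steady-State}
We will see that $\rho(c)=\lim_{r\to0}\mu(B(c,r))/2r$ exists. It is positive by (F4). Define
\[
a=\rho(c)\sqrt{\frac{2}{|f''(c)|}},\qquad
S_k^2=\sum_{j=1}^k\frac{\Gamma(c_{j-1})}{D_j^2},\qquad
S=\lim_{k\to\infty}S_k,\qquad T=\lceil(\log N)^2\rceil .
\]
The numbers $W_k=D_k^2S_k^2$ solve $W_{k+1}=\Gamma(c_k)+f'(c_k)^2W_k$. This is the variance recursion of \cite{GLM}, started at the critical point. It diverges, but its rescaled limit $S^2$ is finite.

\begin{theorem}\label{th:main}
Assume (A1) and (A2). There is a constant $A$ such that, for all large $N$,
\[
\Big\|\pi_N-\rho-a\sum_{k=1}^{T-1}L^{k-1}\big[\psi_{S_k/\sqrt N}(c_1-\cdot)\big]\Big\|\le\frac{(\log N)^A}{\sqrt N}.
\]
The same bound holds if $\pi_N$ is replaced by the average of the histograms of $\MN(0),\dots,\MN(t-1)$, for any initial law and any $t\ge\sqrt N$.
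\end{theorem}

The mechanism is the following. The fold of $f$ creates a singularity $a\Theta(c_1-\cdot)$ in $\rho$, which $f$ transports along the critical orbit. The fluctuations of the population blur this singularity at scale $N^{-1/2}$, and this displaces a mass of order $N^{-1/4}$. The theorem says that every other effect of the fluctuations is of order at most $N^{-1/2}$, up to logarithms. The proof is in Section~\ref{ssec:proof1}.

For a performance indicator $h$, define
\[
V_N(h)=a\sqrt S\sum_{k=1}^{T-1}\int\psi(u)\,h\Big(f^{k-1}\Big(c_1-\frac{Su}{\sqrt N}\Big)\Big)\,du ,
\]
where the integral is over those $u$ for which $c_1-Su/\sqrt N\in[0,1]$. We call $\mu(h)+V_N(h)/N^{1/4}$ the \emph{refined mean field approximation} of the chaotic model.

\begin{coro}\label{cor:main}
Assume (A1) and (A2). For all large $N$:
\begin{itemize}
\item[(i)] $N^{-1/4}/C\le\|\pi_N-\rho\|\le CN^{-1/4}\log N$.
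\item[(ii)] For every Lipschitz function $h$, the expansion \eqref{eq:main} holds and $V_N(h)=O(\log N)$.
\end{itemize}
\end{coro}

\subsection{Second Main Result: Oscillation of the Correction}
The terms of $V_N(h)$ may cancel. For instance, if $h=G\circ f-G$ with $G$ of class $C^2$, then stationarity and Taylor's formula give an error $O(1/N)$. Such a function averages to zero on every periodic orbit. The next theorem shows that a single periodic orbit with an atypical average rules out cancellation. Let
\[
v_-=\liminf_{N\to\infty}V_N(h),\qquad v_+=\limsup_{N\to\infty}V_N(h).
\]
By \eqref{eq:main}, these are also the lower and upper limits of $N^{1/4}(\E[h(\MN)]-\mu(h))$. Let $\xi$ be a standard normal variable.

\begin{theorem}\label{th:osc}
Assume (A1)--(A3), and let $h$ be Lipschitz.
\begin{itemize}
\item[(i)] If $x\in\Lambda$, $f^q(x)=x$ and $\lambda=Df^q(x)<0$, then
\[
v_-\ \le\ -\frac{\pi a\sqrt S\,\E|\xi|^{1/2}}{\log|\lambda|}\sum_{j=0}^{q-1}\big(h(f^j(x))-\mu(h)\big)\ \le\ v_+ .
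\]
\item[(ii)] We have $v_-\le0\le v_+$. If the average of $h$ on some periodic orbit in $\Lambda$ differs from $\mu(h)$, then $v_-<v_+$.
\end{itemize}
\end{theorem}

The value of $V_N(h)$ reflects the position of the critical orbit at the time when $D_k$ reaches $\sqrt N$. In Section~\ref{ssec:proof2} we select sizes $N$ for which the critical orbit is following a given periodic orbit at that time.

\subsection{Proofs}
We set $\eps=N^{-1/2}$ and $\ell=\log N$, and we assume that $N$ is large. We write $X\lesssim Y$, or $X=\widetilde O(Y)$, when $|X|\le\ell^AY$ for a constant $A$. For densities, $O$ and $\widetilde O$ refer to the norm $\|\cdot\|$. We often use that $|f'(x)|$ is comparable to $|x-c|$. We fix a compact interval $J_0$ of positive length in the interior of $\Lambda_0$.

\subsubsection{Proof of Theorem~\ref{th:main}}\label{ssec:proof1}
Lemmas~\ref{lem:gauss}--\ref{lem:stab} show that every almost stationary density is close to $\pi_N$. Lemmas~\ref{lem:branch}--\ref{lem:comm} show that our approximation is almost stationary.

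Let $Z,Z_1,Z_2,\dots$ be independent standard normal variables conditioned to lie in $[-\ell,\ell]$. The conditioning changes their law by less than any power of $\eps$. Consider the chain
\begin{equation}\label{eq:chain}
X_{t+1}=f(X_t)+\eps\sigma(X_t)Z_{t+1},
\end{equation}
which stays in $[0,1]$. We write $P$ for its kernel and for its action on densities.

\begin{lemma}\label{lem:gauss}
If $g$ and $g'$ are the histograms of $\MN(t)$ and $\MN(t+1)$, then $\|Pg-g'\|\lesssim\eps$.
\end{lemma}

\begin{proof}
Given $\MN(t)=x$, the variable $N\MN(t+1)$ is a sum of $N$ independent Bernoulli variables whose parameters lie in a fixed compact subset of $(0,1)$. By the local limit theorem \cite[Chapter VII]{Pet}, it equals $j$ with probability
\[
N^{-1}\varphi_{\eps\sigma(x)}(j/N-f(x))+O(1/N),
\]
uniformly in $x$ and $j$. Summing over $|j/N-f(x)|\le\eps\ell$ gives an error $O(\eps\ell)$. The other values of $j$ are negligible by Hoeffding's inequality. Finally, moving $x$ or the argument of the Gaussian density by at most $1/N$ changes this density by $O(\eps)$ in $L^1$.
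\end{proof}

\begin{lemma}\label{lem:shadow}
Let $y_t=f^t(y_0)$, $s_0\ge\eps$ and $s_{t+1}=|f'(y_t)|s_t+\eps$. Let $n$ be the first time at which $s_n>\ell^{-5}|y_n-c|$. Then $n\le\ell^2$. Moreover, every path of \eqref{eq:chain} with $|X_0-y_0|\le\ell s_0$ satisfies, for $j\le t\le n$,
\[
|X_t-y_t|\le2\ell s_t,\qquad \frac12\le\frac{\partial X_t/\partial X_j}{Df^{t-j}(y_j)}\le2 .
\]
\end{lemma}

\begin{proof}
Suppose that $t<n$, $t\le\ell^2$ and $|X_t-y_t|\le(1+\ell^{-3})^t\ell s_t$. Then $|X_t-y_t|$ and $\eps\ell$ are at most $2\ell^{-4}|y_t-c|$. Between $X_t$ and $y_t$, both $f'$ and $f'+\eps\sigma'Z_{t+1}$ therefore equal $f'(y_t)(1+O(\ell^{-4}))$. This gives the same bound at time $t+1$, and the estimate on derivatives follows by taking products.

If $n>\ell^2$, apply this with zero noise and $t=\lfloor\ell^2\rfloor$. The image of $B(y_0,\eps)\cap[0,1]$ under $f^t$ has length at most $4\ell^{-4}$. Then (F3) gives $\eps\le C\theta^t$, which is false.
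\end{proof}

\begin{lemma}\label{lem:stab}
Every integrable function $g$ on $[0,1]$ satisfies $\|g\|\lesssim\|Pg-g\|+|\int g|$.
\end{lemma}

\begin{proof}
It is enough to show that, uniformly in $x\in[0,1]$ and $B\subset J_0$,
\begin{equation}\label{eq:doeblin}
\sum_{t=1}^{3T}P^t(x,B)\gtrsim|B| .
\end{equation}
Indeed, $Q=\frac1{3T}\sum_{t=1}^{3T}P^t$ then satisfies $\|Qg\|\le(1-\delta)\|g\|+\delta|\int g|$ for some $\delta\gtrsim1$, while $\|Qg-g\|\le3T\|Pg-g\|$.

Start the chain at $x$. We will let one noise variable range over $[-1,1]$ and give arbitrary fixed values to all the others. The index of the free variable will depend only on $x$ and $N$. Say that $X_t$ has \emph{scale} $w$ if, as a function of the free variable, it has Lipschitz constant $\lesssim w$ and an image of length $\gtrsim w$.

\emph{Step 1: reaching the critical point.} Apply Lemma~\ref{lem:shadow} to $(X_{t+1})_{t\ge0}$ with $y_0=f(x)$ and $s_0=\eps$. Put $s=s_n=\eps\sum_{i=0}^n|Df^{n-i}(y_i)|$, and let $i$ index the largest term. The derivative of $X_{n+1}$ with respect to $Z_{i+1}$ has constant sign and modulus between $s/(C\ell^2)$ and $s$. Moreover $|X_{n+1}-c|\le2\ell^5s$ for all values of the noise.

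\emph{Step 2: the fold.} Every interval $J$ satisfies $|f(J)|\ge|J|^2/C$. If $s^2\ge\ell^6\eps$, we take $Z_{i+1}$ as the free variable. The image of $X_{n+2}$ then has length at least $s^2/(C\ell^4)-\eps\ell$, and $X_{n+2}$ has scale $w=s^2$. Otherwise we take $Z_{n+2}$ as the free variable, and $X_{n+2}$ has scale $w=\eps$. In both cases $w\ge\eps$ and $|X_{n+2}-c_1|\le\ell^{17}w$.

\emph{Step 3: growth along the critical orbit.} Apply Lemma~\ref{lem:shadow} from time $n+2$, with $y_0=c_1$ and $s_0=\ell^{16}w$. Let $n'$ be the resulting time. Since $\sum_k1/D_k<\infty$, we have $s_{n'}\le Cs_0D_{n'+1}$. By (A2), $s_{n'}>\ell^{-5}|c_{n'+1}-c|\gtrsim1$. Hence $X_{n+2+n'}$ has scale $wD_{n'+1}\gtrsim1$. Its image lies in $[0,1]$, so it has scale $1$.

\emph{Step 4: covering.} By (F3) and (F1), an iterate of $f$ of order $O(\log\ell)$ maps this image over $\Lambda_0$. During these steps the noise moves each path by $\widetilde O(\eps)$, and Lipschitz constants are multiplied by $\widetilde O(1)$. So for some $t\le3T$ the image of $X_t$ contains $J_0$ and its Lipschitz constant is $\lesssim1$. The values of the free variable for which $X_t\in B$ then have measure $\gtrsim|B|$. Integrating over the other noise variables gives \eqref{eq:doeblin}.
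\end{proof}

We now compare $P$ with $L$. If $\Psi$ is a diffeomorphism on an interval $Y'$, a change of variables and the triangle inequality give
\begin{equation}\label{eq:push}
\|\Psi_*w-w\|\le2\int_{\R\setminus Y'}|w|+2\int_{Y'}\big|w-(w\circ\Psi)|\Psi'|\big| .
\end{equation}
A \emph{branch} of $f^t$ in an interval $J$ is a maximal subinterval on which $f^t$ is monotone. For $x$ in the branch $\omega$, let $r^J_t(x)=\dist(f^t(x),\partial f^t(\omega))$.

\begin{lemma}\label{lem:branch}
For every interval $J$ and every $t\ge1$,
\[
\|(P-L)L^{t-1}\ind_J\|\lesssim\int_J\min(1,\eps/r^J_t(x))\,dx .
\]
The integral is $\lesssim\eps/\inf_J|Df^t|$ if $f^t$ is monotone on $J$. It is $\lesssim\eps^{1/2}$ for every $J$ if $t\le T$.
\end{lemma}

\begin{proof}
Let $\omega$ be a branch, $Y=f^t(\omega)$, $w=L^t\ind_\omega$ and $e(y)=\dist(y,\partial Y)$. Then $PL^{t-1}\ind_\omega=\E[\Psi_*w]$, where $\Psi(y)=y+\eps Z\sigma(f^{-1}(y))$ for the relevant inverse of $f$. We have
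\[
|(\sigma\circ f^{-1})'(y)|\le C(c_1-y)^{-1/2}\le C/e(y).
\]
By this and \eqref{eq:koebe}, both $\Psi'$ and $(w\circ\Psi)/w$ are $1+O(\eps\ell/e)$ on $Y'=\{y\in Y:e(y)>\eps\ell^2\}$. We apply \eqref{eq:push} and sum over the branches to get the first claim.

If there is one branch, the integral equals $\int_Yw\min(1,\eps/e)\le C\eps\ell\sup w$. In general, the endpoints of the images of the branches lie among $c_1,\dots,c_t$ and the two points of $f^t(\partial J)$. By (F2), $|\{r^J_t\le r\}|\le C(Tr)^{1/2}$ for $t\le T$. The integral equals $\int_0^1|\{r_t^J\le\eps/u\}|\,du$, which gives the last claim.
\end{proof}

We need some distortion estimates along the critical orbit. Let $d=\ell^{-2\beta-1}$ and $R=d^2\ell^{-6}$. By (A2), $|c_k-c|\ge d$ for $1\le k\le T$. By (F2), an interval that has an iterate of length at most $20R$ has length at most $Cd\ell^{-3}$.

For $1\le k\le T$, pull $B(c_k,10R)$ back along $c_{k-1},\dots,c_1$. No pull-back contains $c$, and $\log|f'|$ varies by $O(\ell^{-3})$ on each of them. Hence $f^{k-1}$ maps an interval $\Omega_k\ni c_1$ diffeomorphically onto $B(c_k,10R)$. For $j\le k$, on $\Omega_k$,
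\begin{equation}\label{eq:dist}
D_j/2\le|Df^{j-1}|\le2D_j,\qquad D_j\lesssim D_k,\qquad |D^2f^{k-1}|\lesssim D_k^2 .
\end{equation}
The second bound holds because $|\Omega_k|\ge10R/D_k$ and $|f^{j-1}(\Omega_k)|\le1$. The third holds because $|D^2f^{k-1}/Df^{k-1}|\le C\sum_{j<k}D_j/d$.

Let $c_1-R_k$ be the point of $\Omega_k$ to the left of $c_1$ whose image under $f^{k-1}$ is at distance $R$ from $c_k$. Then $R/(2D_k)\le R_k\le2R/D_k$ and $B(c_1,2R_k)\subset\Omega_k$. The interval $I_k=\{x:f(x)>c_1-R_k\}$ is the component of $f^{-k}(B(c_k,R))$ that contains $c$. This interval and its first $k$ images have length at most $Cd\ell^{-3}$.

From now on we identify a function $G$ of a real variable $s$ with the function $y\mapsto G(c_1-y)$. We set $\Theta_k=\Theta\ind_{s<R_k}$ and $\psi^k=\psi_{\eps S_k}$. Since $\|\Theta-\Theta_k\|_{\BV}=2R_k^{-1/2}$,
\begin{equation}\label{eq:tail}
\|\varphi_\tau*(\Theta-\Theta_k)-(\Theta-\Theta_k)\|\le2\tau R_k^{-1/2}.
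\end{equation}

\begin{lemma}\label{lem:spike}
The limit $\rho(c)$ exists, and
\[
(P-L)\rho=a\psi^1+a\sum_{k=2}^T(P-L)L^{k-2}\Theta_k+\widetilde O(\eps).
\]
\end{lemma}

\begin{proof}
Let $\rho_t=L^t\ind_{\Lambda_0}/|\Lambda_0|$ and $r_t=r_t^{\Lambda_0}$. By (F4), the Ces\`aro means of $\rho_t$ converge to $\rho$.

Let $t>T$. Call an endpoint $z$ of a branch of $f^t$ in $\Lambda_0$ \emph{young} if $f^{t-k}(z)=c$ for some $1\le k\le T$. Call $x$ \emph{exceptional at time $t$} if its branch has an endpoint $z$ that is not young and satisfies $|f^t(x)-f^t(z)|\le r_0$. By (F3), an exceptional $x$ either satisfies $|f^{t-k}(x)-c|\le C\theta^k$ for some $k>T$, or lies within $C\theta^t$ of $\partial\Lambda_0$. By (F2), the exceptional points have measure at most $C\theta^{T/2}\le\eps^2$.

\emph{Step 1: the density near $c$.} Suppose that $x$ is not exceptional at time $t$ and that $f^t(x)\in B(c,d/2)$. Then the image of its branch contains $B(c,d)$. Otherwise a young endpoint would be mapped into $B(c,d)$, and its image is one of $c_1,\dots,c_T$.

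Let $b_t$ be the contribution to $\rho_t$ of the branches whose image contains $B(c,d)$. On $B(c,d/2)$ we thus have $\rho_t=b_t+O(\eps^2)$, and $|b_t'|\le4b_t/d$ by \eqref{eq:koebe}. As $\int b_t\le1$, both $b_t$ and $b_t'$ are bounded there by $C/d^2$. Taking Ces\`aro means and using the Arzel\`a--Ascoli theorem, we obtain
\[
\rho=b+O(\eps^2)\quad\text{in }L^1(B(c,d/2)),
\]
where $b$ and its Lipschitz constant are $\lesssim1$. In particular $\mu(B(c,r))/2r=b(c)+\widetilde O(\eps)$ for $r\in[\eps/2,\eps]$. We apply this to the sizes $4^jN$, $j\ge0$, and sum the errors. This shows that $\rho(c)$ exists and that $b(c)=\rho(c)+\widetilde O(\eps)$.

\emph{Step 2: the ends of the branches.} Let $t>2T$, and let $x$ be non-exceptional at all times in $[t-T,t]$. We claim that $r_t(x)<R$ if and only if $f^{t-k}(x)\in I_k$ for some $1\le k\le T$, and that such a $k$ is unique.

If $r_t(x)<R$, the corresponding endpoint is young. So, for some $k\le T$, $f^k$ maps the interval between $c$ and $f^{t-k}(x)$ into $B(c_k,R)$, and $f^{t-k}(x)\in I_k$. Conversely, suppose that $f^{t-k}(x)\in I_k$. By Step 1, the branch of $f^{t-k}$ containing $x$ contains a point $z$ with $f^{t-k}(z)=c$. This point is an endpoint of the branch of $f^t$ containing $x$, so $r_t(x)<R$. Finally, if two indices $k<k'$ qualified, then $f^{k'-k}(I_{k'})$ would meet $I_k$. This would give $|c_{k'-k}-c|\le Cd\ell^{-3}$, which is false.

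In each branch $\omega$, the set $\{r_t\ge R\}$ is an interval on which $1/|Df^t|\le C|\omega|/R$, by \eqref{eq:koebe}. By Lemma~\ref{lem:branch}, it contributes $\widetilde O(\eps|\omega|)$ to $(P-L)\rho_{t-1}$. The claim therefore gives
\[
(P-L)\rho_{t-1}=\sum_{k=1}^T(P-L)L^{k-1}(\ind_{I_k}\rho_{t-k})+\widetilde O(\eps),
\]
uniformly in $t$. Taking Ces\`aro means and using Step 1, we get
\begin{equation}\label{eq:ends}
(P-L)\rho=\sum_{k=1}^T(P-L)L^{k-1}(\ind_{I_k}b)+\widetilde O(\eps).
\end{equation}

\emph{Step 3: freezing $b$.} The function $g_*=|f'|/\sqrt{2|f''(c)|(c_1-f)}$ is Lipschitz near $c$, with $g_*(c)=1$. It satisfies $\rho(c)L(\ind_{I_k}g_*)=a\Theta_k$. The function $u=b-b(c)g_*$ vanishes at $c$, so
\[
\ind_{I_k}u=\int_{I_k}\operatorname{sign}(x-c)\,u'(x)\ind_{J_x}\,dx,
\]
where $J_x$ is the part of $I_k$ separated from $c$ by $x$. On $J_x$ the map $f^k$ is monotone and $|Df^k|\ge|x-c|/C$. By Lemma~\ref{lem:branch},
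\[
\|(P-L)L^{k-1}(\ind_{I_k}u)\|\lesssim\int_{I_k}\min(1,\eps/|x-c|)\,dx\lesssim\eps .
\]
We may thus replace $b$ by $\rho(c)g_*$ in \eqref{eq:ends}. This gives the terms $k\ge2$ of the lemma.

For $k=1$, consider one half of $I_1$. The operator $L$ sends the restriction of $\rho(c)g_*$ to $w=a\Theta_1/2$. The noise then acts by
\[
\Psi(y)=y+\eps Z\big(\sigma(f^{-1}(y))-\sigma(c)\big),
\]
followed by the translation by $\eps Z\sigma(c)$. With $s=c_1-y$, we have $|\Psi(y)-y|\le C\eps\ell s^{1/2}$ and $|\Psi'(y)-1|\le C\eps\ell s^{-1/2}$. Apply \eqref{eq:push} with $Y'=\{\eps^2\ell^4<s<R_1-\eps\ell\}$. The first integral is $\widetilde O(\eps)$, and the second is at most $C\eps\ell\int_{Y'}ds/s=\widetilde O(\eps)$. As $S_1=\sigma(c)$, the term $k=1$ equals $a(\varphi_{\eps S_1}*\Theta_1-\Theta_1)+\widetilde O(\eps)$. By \eqref{eq:tail}, this is $a\psi^1+\widetilde O(\eps)$.
\end{proof}

The next lemma says that one noisy step carries each blurred singularity to the following one.

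\begin{lemma}\label{lem:comm}
For $2\le k\le T$,
\[
PL^{k-2}(\Theta_k+\psi^{k-1})=L^{k-1}(\Theta_k+\psi^k)+\widetilde O(\eps).
\]
\end{lemma}

\begin{proof}
Let $\tau=\eps\sigma(c_{k-1})/D_k$, so that $(\eps S_k)^2=(\eps S_{k-1})^2+\tau^2$ and $\tau R_k^{-1/2}\lesssim\eps$. Let
\[
G=\Theta_k+\psi^{k-1}=\varphi_{\eps S_{k-1}}*\Theta-(\Theta-\Theta_k).
\]
By \eqref{eq:tail}, $\varphi_\tau*G=\Theta_k+\psi^k+\widetilde O(\eps)$. It remains to prove that $\|\Delta G\|\lesssim\eps$, where
\[
\Delta g=PL^{k-2}g-L^{k-1}(\varphi_\tau*g).
\]
Let $E_s$ be the indicator of the interval between $0$ and $s$. We will show that
\begin{equation}\label{eq:Es}
\|\Delta E_s\|\lesssim
\begin{cases}\eps(|s|+\tau)&\text{if }|s|\le R_k,\\ \eps^{1/2}|s|&\text{if }|s|>R_k.\end{cases}
\end{equation}
This suffices, because $G=-\int\operatorname{sign}(s)E_s\,dG(s)$. On $|s|\le R_k$, the measure $|dG|$ consists of a density at most $C(\eps+|s|)^{-3/2}$, by \eqref{eq:psi2}, and an atom of mass $R_k^{-1/2}$ at $R_k$. So the integral of $|s|+\tau$ over this range is $\lesssim1$. On $|s|>R_k$ we have $G=\psi^{k-1}$, and $\int|s|\,|dG|\le C\eps^{1/2}$ by \eqref{eq:psi}.

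\textbf{Case} $|s|\le R_k$. Let $F$ be the restriction of $f^{k-1}$ to $\Omega_k$. For $|y-c_1|\le|s|$, put
\[
\Psi(y)=F^{-1}\big(F(y)+\eps Z\sigma(f^{k-2}(y))\big).
\]
This is well defined because $|F(y)-c_k|\le4R$ and $\eps\ell<R$. We have $PL^{k-2}E_s=L^{k-1}\E[\Psi_*E_s]$. By the mean value theorem, $\Psi(y)-y=\eps Z\sigma(f^{k-2}(y))/F'(y')$ for some $y'$ with $|y'-y|\le|\Psi(y)-y|\lesssim\tau$. By \eqref{eq:dist}, $|(1/F')'|\lesssim1$ and $|(\sigma\circ f^{k-2})'|\lesssim D_k$. Therefore
\[
\Psi(y)=y\pm\tau Z+\widetilde O(\eps(|s|+\tau)),\qquad \Psi'(y)=1+\widetilde O(\eps),
\]
where the sign is that of $F'$. So $\Psi_*E_s$ differs from the translate of $E_s$ by $\pm\tau Z$ by $\widetilde O(\eps(|s|+\tau))$. Taking expectations proves this case.

\textbf{Case} $|s|>R_k$. Here $\|\varphi_\tau*E_s-E_s\|\le2\tau\lesssim\eps|s|$. It remains to bound $(P-L)L^{k-2}\ind_J$, where $J$ is the part of $[0,1]$ between $c_1$ and $c_1-s$. Let $m\le k$ be the least index with $|J|>R_m$. If $m=1$, put $i=0$. Otherwise $J\subset\Omega_{m-1}$, and we put $i=m-2$. In both cases \eqref{eq:dist} shows that $f^i$ maps $J$ with distortion at most $4$ onto an interval $J'$ with $|J'|\ge R/C$. By Lemma~\ref{lem:branch},
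\[
\|(P-L)L^{k-2}\ind_J\|\lesssim\frac{|J|}{|J'|}\int_{J'}\min\big(1,\eps/r^{J'}_{k-1-i}\big)\lesssim\eps^{1/2}|s| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Restrict $\psi^k$ to the points of $U_1$ with $|s|>\eps^4$. By \eqref{eq:psi}, this removes a mass $O(\eps^2)$ and leaves a function with integral $O(\eps^2)$ and variation $O(\eps^{-2})$. By (F4),
\begin{equation}\label{eq:decay}
\|L^t\psi^k\|\le C\min(\eps^{1/2},\ \eps^2+\theta^t\eps^{-2}).
\end{equation}
The same bound holds for $\psi_{\eps S}$.

Let $\nu=\rho+a\sum_{k=1}^{T-1}L^{k-1}\psi^k$. Then $\int\nu=1+O(T\eps^2)$. Since $L\rho=\rho$, Lemma~\ref{lem:spike} gives
\begin{align*}
P\nu-\nu={}&a\sum_{k=2}^T\big[PL^{k-2}(\Theta_k+\psi^{k-1})-L^{k-1}(\Theta_k+\psi^k)\big]\\
&+aL^{T-1}\psi^T+\widetilde O(\eps).
\end{align*}
This is $\widetilde O(\eps)$ by Lemma~\ref{lem:comm} and \eqref{eq:decay}. By Lemma~\ref{lem:gauss}, $\|P\pi_N-\pi_N\|\lesssim\eps$. The same is true of a time average over $t\ge\sqrt N$ steps, since the sum telescopes up to a term of norm $2/t$. We conclude by applying Lemma~\ref{lem:stab} to the difference with $\nu$.
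\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The upper bound in (i) and the bound on $V_N(h)$ follow from \eqref{eq:decay}. On $(c_1,1]$ we have $\rho=0$ and $\nu=a\psi^1$, whose mass there is at least $\eps^{1/2}/C$. This gives the lower bound.

For \eqref{eq:main}, note that $\E[h(\MN)]=\int h\pi_N+O(1/N)$. So we only have to replace $S_k$ by $S$ in $\int hL^{k-1}\psi^k$. The function $\psi_{\eps S}-\psi^k$ has zero integral, and by \eqref{eq:psi2} it is at most $C(S-S_k)\eps^2(\eps+|s|)^{-5/2}$ in modulus. By \eqref{eq:dist} and (A2),
\[
|h(f^{k-1}(c_1-s))-h(c_k)|\lesssim\min(1,D_k|s|),\qquad S-S_k\lesssim D_k^{-2}+\eps .
\]
Each replacement thus costs $\lesssim(D_k^{-2}+\eps)\min(\eps^{1/2},D_k\eps^{3/2})+\eps^2\lesssim\eps^{3/2}$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:osc}}\label{ssec:proof2}
Since $V_N(1)\to0$, we may assume that $\mu(h)=0$. Let $g$ have bounded variation and support in one of the $U_i$. By (F4), the sequence $\int hL^tg$ is a periodic sequence with zero mean and size $O(\|g\|)$, plus a remainder $O(\min(\|g\|,\theta^t\|g\|_{\BV}))$. The Ces\`aro sum
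\[
\cH(g)=\sum_{t\ge0}\int hL^tg
\]
therefore exists. It satisfies $\cH(g)=\sum_{t<n}\int hL^tg+\cH(L^ng)$ and
\begin{equation}\label{eq:H}
|\cH(g)|\le C\zeta\big(1+\log(B/\zeta)\big)\qquad\text{if }\|g\|\le\zeta\le B\text{ and }\|g\|_{\BV}\le B .
\end{equation}
Fix $\delta_0>0$ such that the closed $\delta_0$-neighbourhood of each $\Lambda_i$ lies in $U_i\cap(0,1)$. For $x\in\Lambda$ and $0<|v|\le\delta_0$, let $H(x,v)$ be the value of $\cH$ at the uniform probability density between $x$ and $x+v$. By \eqref{eq:H}, $|H(x,v)|\le C(1+|\log|v||)$. Finally, let
\[
\chi(u)=-u\psi'(u),\qquad \cR(\tau)=\int_{|\tau u|\le\delta_0}\chi(u)H(c_1,-\tau u)\,du .
\]

\begin{lemma}\label{lem:R}
We have $\int\chi=0$ and $\int\chi(u)\log|u|\,du=\pi\E|\xi|^{1/2}$. If $\tau\to0$ and $N=\lfloor S^2/\tau^2\rfloor$, then $V_N(h)=a\sqrt S\,\cR(\tau)+o(1)$.
\end{lemma}

\begin{proof}
Integration by parts gives $\int\chi=\int\psi=0$ and $\int\chi\log|u|=\int\psi\log|u|$. By the symmetry of $\xi$, the last integral equals
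\[
\E\int_0^\infty\frac{1}{2\sqrt u}\log\Big|1-\frac{\xi^2}{u^2}\Big|\,du
=\E|\xi|^{1/2}\int_0^\infty\log|1-v^{-4}|\,dv=\pi\E|\xi|^{1/2}.
\]

Let $H_T(v)$ be the average of $\sum_{t<T-1}h\circ f^t$, extended by zero, between $c_1$ and $c_1+v$. Writing $\psi$ as a superposition of the indicators $E_s$ gives
\[
V_N(h)=a\sqrt S\int\chi(u)H_T(-\eps Su)\,du .
\]
We have $|H_T|\le CT$ and $\eps S/\tau=1+O(1/N)$, and $u\chi'(u)$ is integrable. So replacing $\eps S$ by $\tau$ costs $O(T/N)$. For $\eps^4\le|v|\le\delta_0$, (F4) shows that $H(c_1,v)-H_T(v)$ is, up to $o(1)$, a bounded number that does not depend on $v$. By \eqref{eq:psi}, the other values of $v$ contribute $O(T\eps^{3/2})$ to either integral. The claim follows from $\int\chi=0$.
\end{proof}

Call a piece of orbit $y_0,\dots,y_n$ \emph{$\delta$-good} if $|y_{n-i}-c|>\delta\theta^{i/2}$ for $1\le i\le n$. Suppose that such a piece lies in $\Lambda$. By (F3), the $i$-th pull-back of $B(y_n,r)$ along it has length at most $C\theta^ir^{1/4}$. We choose $r=r(\delta)\le r_0/2$ so small that these lengths are at most $\delta\theta^i/2$ and all the pull-backs have distortion at most $2$. It follows that
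\begin{equation}\label{eq:hyp}
|Df^i(y_{n-i})|\ge\theta^{-i}/C,
\end{equation}
with $C$ depending on $\delta$. We say that the time $n$ is $\delta$-good if $c_1,\dots,c_n$ is $\delta$-good. In the next lemma it is essential that $\delta$ does not depend on the neighbourhood.

\begin{lemma}\label{lem:good}
For every periodic point $x\in\Lambda$ there is $\delta>0$ such that every neighbourhood of $x$ contains $c_n$ for infinitely many $\delta$-good times $n$.
\end{lemma}

\begin{proof}
Let $G_j(\delta)$ be the open set of points $y$ such that $y,\dots,f^j(y)$ is $\delta$-good. By (F2), the complement of $G_j(2\delta)$ has measure at most $C\delta^{1/2}$. Fix $\delta$ so that this is at most $|J_0|/2$. Then $L^j\ind_{J_0\cap G_j(2\delta)}$ is at least $|J_0|/2$ at some point $x_j$.

Pull $B(x_j,r(2\delta))$ back to each preimage of $x_j$ in $J_0\cap G_j(2\delta)$. These pull-backs are disjoint and have distortion at most $2$. They lie in $G_j(\delta)$, and in $\Lambda_0$ when $j$ is large. Along a subsequence of $j$, the balls contain a common open interval $Q$. Since $\rho\ge1/C$ on $\Lambda_0$, along this subsequence
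\begin{equation}\label{eq:lower}
\mu\big(G_j(\delta)\cap f^{-j}(B)\big)\ge|B|/C\qquad\text{for every open interval }B\subset Q .
\end{equation}

By (A3) and \eqref{eq:lower}, the times $n$ with $c_{n-j}\in G_j(\delta)$ and $c_n\in B$ have lower density at least $|B|/C$. Such a time is $\delta$-good unless $|c_{n-i}-c|\le\delta\theta^{i/2}$ for some $j<i<n$. A given point $c_k$ excludes in this way at most $C\phi_j(c_k)$ times $n$, where $\phi_j(y)=\log_+(\delta\theta^{j/2}/|y-c|)$. The function $\phi_j+\log|f'|$ is continuous. So (A3) bounds the upper density of the excluded times by $C\mu(\phi_j)$, which tends to $0$ as $j\to\infty$ by (F2). Hence every open interval $B\subset Q$ contains $c_n$ for infinitely many $\delta$-good $n$.

By (F1), $f^m(z)=x$ for some $z\in Q$ and some $m$. The orbit of $z$ avoids $c$, because the orbit of $c$ is infinite. If $n$ is $\delta$-good and $c_n$ is close to $z$, then $c_{n+m}$ is close to $x$, and $n+m$ is $\delta'$-good for a $\delta'$ that depends only on $\delta$ and $z$.
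\end{proof}

\begin{lemma}\label{lem:zoom}
Let $n$ be $\delta$-good. For $0<|v|\le\delta_0D_n$, put
\[
H_n^*(v)=H\big(c_1,v/Df^{n-1}(c_1)\big)-\sum_{k=1}^{n-1}h(c_k).
\]
There are $v_0>0$ and $C$, independent of $n$, such that $|H^*_n(v)|\le C(1+|\log|v||)$, and
\[
|H_n^*(v)-H(x,v)|\le C|v|^{1/2}\qquad\text{if }x\in\Lambda\text{ and }|c_n-x|^{1/2}\le|v|\le v_0 .
\]
\end{lemma}

\begin{proof}
Let $J$ be the interval between $c_1$ and $c_1+v/Df^{n-1}(c_1)$. Let $i$ be the least integer in $[0,n-1]$ with $|v|\theta^{i/2}\le v_0$, or $i=n-1$ if there is none. Then $i\le C(1+\log_+|v|)$.

By \eqref{eq:hyp}, $D_{n-j}\le C\theta^jD_n$. So, as long as the distortion on $J$ is at most $2$, the interval $f^{n-j-1}(J)$ has length at most $C|v|\theta^j$. For $j\ge1$, its endpoint $c_{n-j}$ is at distance more than $\delta\theta^{j/2}$ from $c$. If $v_0$ is small, an induction on $j=n-1,\dots,i+1$ shows that the distortion does stay below $2$, and that $\log|Df^{n-i-1}|$ has variation $O(|v|\theta^{i/2})$ on $J$.

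Let $g$ be the image under $f^{n-i-1}$ of the uniform density on $J$. It is supported within $\delta_0$ of $c_{n-i}$, on an interval of length at least $|v|C^{-i-1}$. Hence $\|g\|_{\BV}\le C^{i+1}/|v|$. Since $h$ is Lipschitz,
\[
H_n^*(v)=\cH(g)-\sum_{k=n-i}^{n-1}h(c_k)+O\Big(\sum_{i<j<n}|v|\theta^j\Big).
\]
The first claim now follows from \eqref{eq:H}. In the second claim $i=0$, and $g$ differs from the uniform density between $x$ and $x+v$ by $O(|v|)$ in $L^1$ and by $O(1/|v|)$ in variation. We apply \eqref{eq:H} to the difference.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:osc}]
(i) Let $\kappa=\sum_{j<q}h(f^j(x))/\log|\lambda|$. The map $f^q$ is a $C^2$ diffeomorphism near $x$. By \eqref{eq:H}, as $v\to0$,
\[
H(x,v)=\kappa\log|\lambda|+H(x,\lambda v)+O(|v|^{1/2}).
\]
So $H(x,\lambda^{-m}v)+\kappa\log|\lambda^{-m}v|$ converges as $m\to\infty$. Its limit $\Pi(v)$ is a bounded measurable function of $v\ne0$, and
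\begin{equation}\label{eq:Pi}
H(x,v)=-\kappa\log|v|+\Pi(v)+O(|v|^{1/2}),\qquad \Pi(\lambda v)=\Pi(v).
\end{equation}

By Lemma~\ref{lem:good}, there are $\delta$-good times $n\to\infty$ with $\eta=|c_n-x|\to0$, and $\eta>0$ by (A2). Let $\iota$ be the sign of $-Df^{n-1}(c_1)$. For $w\in[\eta^{1/4},\lambda^2\eta^{1/4}]$, put $\tau=w/D_n$. Then
\[
\cR(\tau)=\int_{|\tau u|\le\delta_0}\chi(u)H_n^*(\iota wu)\,du+O(n\tau^{3/2}),
\]
and the last term tends to $0$ by (A2). For $\eta^{1/8}\le|u|\le\eta^{-1/8}$ we use the second part of Lemma~\ref{lem:zoom} and \eqref{eq:Pi}. By the first part of that lemma and \eqref{eq:psi}, the other values of $u$ contribute $O(\eta^{1/16}\log(1/\eta))$. With Lemma~\ref{lem:R} we obtain, uniformly in $w$,
\[
\cR(w/D_n)=-\kappa\pi\E|\xi|^{1/2}+\int\chi(u)\Pi(\iota wu)\,du+o(1).
\]

Now average over $w$ with the weight $dw/w$. Because $\lambda<0$, the average of $\Pi(\iota wu)$ is the same for all $u\ne0$, of either sign. As $\int\chi=0$, the last integral has average zero. It is therefore nonnegative for some $w$ and nonpositive for another. By Lemma~\ref{lem:R}, this proves (i).

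(ii) We construct periodic points to which (i) applies. Let $J\subset\Lambda_i$ be an interval on which $f^n$ is monotone, with $r\le|f^n(J)|\le r_0$ for a fixed $r>0$. By (F1), there is a multiple $q$ of $p$, with $n\le q\le n+O(1)$, such that two disjoint subintervals of $J$ are each mapped onto $\Lambda_i$ by $f^q$. So there are $y<y'$ in $J$ with $f^q(y)=\max\Lambda_i>y$ and $f^q(y')=\min\Lambda_i<y'$. The first fixed point $x$ of $f^q$ after $y$ satisfies $Df^q(x)\le1$. By (A1), $Df^q(x)<-1$.

By (F3), $\sum_{j<q}h(f^j(x))$ differs by $O(1)$ from $\sum_{j<n}h(f^j(z))$, for every $z\in J$. Applying (F3) to the successive pull-backs of a small neighbourhood of $x$ gives $\log|Df^q(x)|\ge q/C$.

First take a $\delta$-good time $n+1$, and let $J$ be the part to the left of $c_1$ of the pull-back of $B(c_{n+1},r(\delta))$. For large $n$ it lies in $\Lambda_1$. By (A3), the sum of $h$ along the orbit of $x$ is $o(n)$. The values given by (i) then tend to $0$, so $v_-\le0\le v_+$.

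Next let $z\in\Lambda$ be a periodic point on whose orbit $h$ has a nonzero average. Take for $n$ a large multiple of twice its period, and for $J$ the pull-back along this orbit of a small one-sided neighbourhood of $z$ in $\Lambda$. The sum of $h$ along the orbit of $x$ is then nonzero. By (i), $[v_-,v_+]$ contains a nonzero number as well as $0$.
\end{proof}

\section{Refined Mean Field for Quadratic Models}\label{sec:quad}

Let $\mathcal Q\subset\R^3$ be the open set of polynomials of degree two that map $[0,1]$ into $(0,1)$. It contains the logistic maps with spontaneous activation,
\begin{equation}\label{eq:logistic}
f(x)=\eta+rx(1-x),\qquad 0<\eta<1,\quad 0<r<4(1-\eta).
\end{equation}
Every $f\in\mathcal Q$ is a mean field map, for instance of the model $K_1=K_2=f$.

\begin{theorem}\label{th:ae}
For Lebesgue-almost every $f\in\mathcal Q$, one of the following holds for every model with mean field map $f$.
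\begin{itemize}
\item[(a)] The map $f$ has an attracting cycle. If $\mu$ is the uniform law on this cycle and $h$ is $C^2$, then $N(\E[h(\MN)]-\mu(h))$ has a finite limit.
\item[(b)] Up to exchanging the two states, $f$ satisfies (A1)--(A3). The error $e_N=\E[\MN]-\int x\,d\mu$ on the mean occupancy satisfies
\[
\limsup_{N\to\infty}\frac{\log|e_N|}{\log N}=-\frac14,
\]
and $N^{1/4}e_N$ has no limit.
\end{itemize}
Each case occurs on a set of positive measure.
\end{theorem}

\begin{proof}
The map $f=b_2x^2+b_1x+b_0$ is affinely conjugate to $y\mapsto\alpha-y^2$, where $\alpha=(b_1^2-2b_1)/4-b_0b_2$. Exchanging the states, we may assume that $b_2<0$. The interval $[0,1]$ consists of bounded orbits, so $\alpha\in[-1/4,2]$. Since $\partial\alpha/\partial b_0\ne0$, a null set of values of $\alpha$ corresponds to a null subset of $\mathcal Q$.

By \cite{Lyu,AM1}, for almost every $\alpha$ the map either has a hyperbolic attracting cycle with a dense basin, or is Collet--Eckmann with polynomial recurrence. In the second case all periodic orbits are repelling, and (A3) holds almost surely by \cite{AM2}. In particular the critical orbit is infinite. An iterate of $[0,1]$ then contains $c$, so $c\in(0,1)$. Both cases have positive measure \cite{Jak}, and the family \eqref{eq:logistic} attains every $\alpha\in(0,2)$.

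\textbf{Case (a).} We adapt the proof of \cite[Theorem~2]{GLM}. Let $U$ be a small open neighbourhood of the cycle with $f(\overline U)\subset U$. By Hoeffding's inequality, the chain leaves $U$ in one step with probability at most $2e^{-bN}$, for some $b>0$.

Given a small $\zeta>0$, choose a finite $\zeta$-dense subset of the basin, and an integer $m$ such that $f^{m-1}$ maps it into $U$. From any state, shifting the Bernoulli parameters of the first step by at most $\zeta$ moves its mean to a point of this subset. This multiplies probabilities by at most $e^{C\zeta N}$. So for large $N$ the chain is in $U$ at time $m$ with probability at least $e^{-C\zeta N}/2$. By stationarity,
\[
\tfrac12e^{-C\zeta N}\,\mathbb P(\MN\notin U)\le2me^{-bN}.
\]
For small $\zeta$, the stationary mass outside $U$ is thus exponentially small. Weak limits of the stationary laws are $f$-invariant and carried by $\overline U$, so they equal $\mu$.

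The Ces\`aro sum $G=\sum_t(h\circ f^t-\mu(h))$ is $C^2$ near $\overline U$, where it satisfies $G-G\circ f=h-\mu(h)$. Extend it to a $C^2$ function on $[0,1]$. In steady state, Taylor's formula gives
\begin{align*}
\E[h(\MN)]-\mu(h)&=\E\big[G(\MN(1))-G(f(\MN(0)))\big]+o(1/N)\\
&=\frac{1}{2N}\,\mu\big(\Gamma\cdot G''\circ f\big)+o(1/N).
\end{align*}

\textbf{Case (b).} By Corollary~\ref{cor:main} and Theorem~\ref{th:osc}, it suffices to find two cycles in $\Lambda$ with different means. We may assume that $\alpha$ is transcendental. By (F1), an iterate of $f$ maps two disjoint subintervals of $\Lambda_0$ onto $\Lambda_0$. The number of periodic points in $\Lambda$ therefore grows exponentially, and $\Lambda$ contains two distinct cycles with the same period $n\ge3$.

Bousch \cite{Bousch} (see also \cite{Morton}) proved that the Galois group of the points of period $n$ of $y\mapsto\alpha-y^2$, over the field of rational functions of $\alpha$, induces every permutation of the $n$-cycles. If our two cycles had the same sum, then all $n$-cycles would have the same sum, for every transcendental $\alpha$. But for large $\alpha$ the periodic points are $\pm\sqrt\alpha+O(1)$, and every sequence of signs occurs. There are thus $n$-cycles with sums $(n-2)\sqrt\alpha+O(1)$ and $-(n-2)\sqrt\alpha+O(1)$, a contradiction.
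\end{proof}

\section{Conclusion}\label{sec:concl}

For the chaotic two-state models studied here, the mean field approximation still predicts the steady state, but with an error of order $N^{-1/4}$ up to a logarithm. It can still be refined, and the refinement squares the error up to logarithms. The constant of the stable theory is replaced by a coefficient that is read along the critical orbit and typically oscillates with $N$.

The results are asymptotic, and we have not tested their accuracy for small populations. They leave out a null set of quadratic parameters, which includes the bifurcation point examined in \cite{GLM}. We do not know whether the factor $\log N$ in Corollary~\ref{cor:main}(i) is needed. The main remaining problem concerns models with three or more states, whose attractors may be fractal and for which the exponent may be different.

\end{document}
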